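\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\setlist[enumerate]{label=(\roman*)}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}

\title{The Exact Limits of Learning Treatment Assignments\\ From Stated Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines how much welfare can be secured from data when $K$ treatments are assigned on the basis of strategically stated preferences. For two treatments, Kido (2023) obtained rules whose maximum regret vanishes at rate $n^{-1/2}$, and left larger $K$ open. We consider expected-utility maximizers with strict preferences and outcomes in $[0,1]$, and we measure regret against the best strategy-proof rule. If the data reveal preferences only through rankings, the minimax regret over all populations is at least $1-1/(K-1)$ at every sample size. For $K\ge3$, it is at least $1-1/(K-2)$ even if the data reveal utilities and all potential outcomes. Both bounds are exact in the limit and are attained with incentive-compatible experiments. Thus, uniformly consistent learning stops at two treatments with rankings and at three treatments with any data. The main step is to show that menus with a bounded number of lotteries secure a fraction $1/(K-2)$ of the optimal welfare, up to an arbitrarily small error. If balls of radius $r$ in the space of normalized utilities have probability at most $Br^s$, with $0<s\le K-2$ and $B$ large enough, the limit becomes $1-1/(K-1-\lceil s\rceil)$.
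\end{abstract}

\section{Introduction}

What people want is often informative about what works for them. A policymaker who wishes to use this information has to ask for it, and the answers will be chosen with the assignment rule in mind. Kido (2023) shows that this difficulty is mild when there are two treatments. An optimal \emph{individualized treatment rule (ITR)} either gives everyone the same treatment or lets everyone choose. The distribution of preference types and the average treatment effect for each type determine which is best. Two experiments, the strictly strategy-proof randomized controlled trial (SSP-RCT) and the doubly randomized preference trial (DRPT), identify these quantities, and the resulting \emph{statistical treatment rules (STRs)} have maximum regret of order $n^{-1/2}$. Kido proposes to handle more treatments by classifying individuals according to their rankings, and leaves the three-treatment problem for future work.

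This study finds exactly how far those conclusions extend. We keep the assumptions of strict preferences, expected-utility maximization, costless statements, and bounded outcomes, which we scale to $[0,1]$. The benchmark is the highest welfare that a policymaker who knows the population can implement without transfers. Table~\ref{tab} summarizes the results.

\begin{table}[h]
\centering
\caption{Exact Worst-Case Regret in Large Samples}\label{tab}
\begin{tabular}{llc}
\toprule
Restriction on the policymaker & Populations & Regret\\
\midrule
Same lottery for everyone & All & $1-1/K$\\
Data on rankings and outcomes & All & $1-1/(K-1)$\\
Any data ($K\ge3$) & All & $1-1/(K-2)$\\
Any data ($K\ge3$) & Assumption~\ref{as:disp}, $s>0$ & $1-1/(K-1-\lceil s\rceil)$\\
\bottomrule
\end{tabular}
\end{table}

The first row is elementary and serves as a baseline. By the second row, rankings are worth the removal of exactly one treatment from the problem. The value is attained by comparing $K+1$ rules: the $K$ uniform assignments, and a rule that lets each individual veto one treatment. For $K=2$, these are the three rules in Kido's solution. For $K=3$, a regret of $1/2$ remains even if the joint distribution of rankings and potential outcomes is known.

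The third row is our main result. Everything else that an experiment could reveal is worth exactly one more treatment. With four treatments, no experiment of any size brings the maximum regret below half of the outcome range, and a suitable SSP-RCT approaches one half. The last row describes what happens when utilities are known to be dispersed. The limit falls in steps as their dimension $s$ grows. For $K\ge4$, it is zero if and only if $s>K-3$.

The lower bounds come from short constructions. Most of the work lies in showing that the last two cannot be raised. An arbitrary menu of lotteries has to be replaced by one of bounded size, although an arbitrarily small change in a menu can send many individuals to very different lotteries. We attach to each individual a set of almost optimal lotteries that is close to a linear subspace of dimension $K-2$. A central point of this set retains about a fraction $1/(K-2)$ of every treatment probability available in it. We then choose the sets so that boundedly many centers serve everyone, and so that an individual who takes someone else's center does not spoil the guarantee.

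\paragraph{Related Literature}
This study belongs to the literature on treatment choice under maximum regret (Manski, 2004; Kitagawa and Tetenov, 2018). Stoye (2009) shows that data can be useless under this criterion when rules may depend freely on a continuous observable covariate. Our lower bound for arbitrary experiments uses the same device of unrelated outcomes in many small cells. Here the covariate is private, and incentives determine how much of this variation the benchmark can exploit. Kaji (2026) designs multi-arm experiments that elicit the favorite treatment, with the aim of identification under noncompliance. Carroll (2018) discusses how cardinal reports can relax incentive constraints and when ordinal mechanisms are nevertheless justified.

The closest structural work is Lahr and Niemeyer (2024). They show that extreme incentive-compatible mechanisms have small menus when types are one-dimensional, which here corresponds to $K=3$, and can have uncountable menus when types are multidimensional. Their result anticipates the break between three and four treatments. We determine its cost in welfare and in regret. When a seller can charge prices, bounded menus obtain almost all of the revenue if valuations lie in a bounded interval $[1,H]$ (Dughmi, Han, and Nisan, 2014), and no positive fraction of it for general correlated valuations (Hart and Nisan, 2019). The answer in our problem lies between these extremes. To our knowledge, the last three rows of Table~\ref{tab} are new.

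The proofs borrow three ideas. Centers are built from barycentric spanners (Awerbuch and Kleinberg, 2008). The selection of a few representatives is in the spirit of economic cap coverings (B\'ar\'any and Larman, 1988). Lemma~\ref{lem:flat} is a quantitative form of the classical covering of the singular points of a convex function by Lipschitz graphs (Zaj\'i\v{c}ek, 1979; Alberti, Ambrosio, and Cannarsa, 1992).

\paragraph{Organization of Paper}
Section~\ref{sec:model} sets up the model and gives welfare guarantees for simple rules. Section~\ref{sec:data} states the lower bounds and the experiments that attain them. Section~\ref{sec:conc} concludes. Appendix~\ref{sec:proofs} contains the proofs.

\section{Treatment Assignment Problems With Many Treatments}\label{sec:model}

We first describe what a fully informed policymaker can implement. We then ask how much of it simple rules retain.

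\subsection{Model}

The treatments are $1,\dots,K$, with $K\ge2$, and $\Delta\subset\R^K$ is the set of lotteries over them. We write $e_a$ for the $a$th unit vector, $\one$ for a vector of ones, and $|\cdot|$ for the Euclidean norm. Inequalities between vectors are coordinatewise.

An individual has potential outcomes $Y=(Y(1),\dots,Y(K))\in[0,1]^K$, which do not depend on how the treatment was selected. For outcomes in $[-M,M]$, all regrets below are multiplied by $2M$. The individual also has a private utility vector $U$, called the type. After a positive affine transformation, it belongs to
\[
\U=\{u\in\R^K:\ \one\cdot u=0,\ |u|=1,\ u_a\ne u_b\text{ for }a\ne b\}.
\]
The strict ranking induced by $U$ is denoted by $T$. A population is a distribution $P$ of $(U,Y)$.

\begin{assumption}[Behavior]\label{as:eu}
An individual of type $u$ sends a message whose lottery $x$ maximizes $u\cdot x$. Ties are resolved as a measurable function of $u$ and, possibly, of independent randomization.
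\end{assumption}

We maintain this assumption throughout. Whatever questions the policymaker asks, the map from true types to the resulting lotteries then has the following property.

\begin{definition}
An ITR is a Borel map $\delta:\U\to\Delta$. It is \emph{strategy-proof} if $u\cdot\delta(u)\ge u\cdot\delta(v)$ for all $u,v\in\U$, and \emph{strictly strategy-proof} if the inequality is strict for $v\neq u$.
\end{definition}

Conversely, every nonempty compact menu of lotteries defines a strategy-proof ITR, with ties broken lexicographically. Welfare and optimal welfare are
\[
W_P(\delta)=\E_P[Y\cdot\delta(U)],\qquad W_P^*=\sup\{W_P(\delta):\delta\text{ is strategy-proof}\}.
\]
For $K=2$, the set $\U$ has two points, and this is the model of Kido (2023).

We will repeatedly use a version of the spherical scoring rule (Gneiting and Raftery, 2007). For $y\perp\one$ with $|y|\le1$, let
\begin{equation}\label{eq:p}
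p(y)=\frac{\one}{K}+\frac{y}{2K}.
\end{equation}
This lottery gives every treatment probability at least $1/(2K)$. Since $u\cdot p(v)=u\cdot v/(2K)$, the ITR $p$ is strictly strategy-proof. So is $(1-\epsilon)\delta+\epsilon p$ for any strategy-proof $\delta$ and $\epsilon\in(0,1]$. Hence, the value $W_P^*$ does not rely on favorable tie-breaking.

The next assumption indexes populations by the dispersion of their utilities.

\begin{assumption}[Dispersion]\label{as:disp}
$P(|U-u|\le r)\le Br^s$ for all $u\in\R^K$ and $r>0$.
\end{assumption}

For $K\ge3$ and $0\le s\le K-2$, let $\PP_s$ be the class of populations satisfying Assumption~\ref{as:disp}. Throughout, $B$ is any fixed number with $B\ge B_K$. Here $B_K\ge1$ is a constant such that the uniform distribution on a unit sphere of dimension $j\in\{1,\dots,K-2\}$ gives mass at most $B_K\min\{r,1\}^j$ to each ball of radius $r$. The assumption is vacuous for $s=0$, so $\PP_0$ is the class of \emph{all} populations, a notation that we also use for $K=2$. For $K\geq3$, define
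\begin{equation}\label{eq:k}
k=K-1-\max\{1,\lceil s\rceil\}.
\end{equation}
Thus $1\le k\le K-2$, and $k=K-2$ in the unrestricted case.

\subsection{Welfare Guarantees of Simple Treatment Rules}

The uniform lottery attains at least $W_P^*/K$. No common lottery does better when favorites are uniformly distributed and everyone has outcome one under the favorite treatment and zero otherwise, in which case $W_P^*=1$. This gives the first row of Table~\ref{tab}.

To improve on it, let $\delta^a\equiv e_a$ for $a=1,\dots,K$, and define the \emph{veto rule}
\[
\delta^0(u)=\frac{\one-e_{b(u)}}{K-1},
\]
where $b(u)$ is the worst treatment for $u$. Vetoing the worst treatment first-order stochastically dominates vetoing any other, so behavior under this rule depends only on the ranking.

\begin{proposition}\label{prop:veto}
For every $K\ge2$ and every population $P$,
\[
\max_{0\le z\le K}W_P(\delta^z)\ge\frac{W_P^*}{K-1}.
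\]
\end{proposition}

For $K=2$, the veto rule is free choice, and we recover the optimality of the three rules in Kido (2023, Proposition 1).

Next, consider finite menus. Let $\M_N$ be the class of ITRs that fix a list $(x^1,\dots,x^N)\in\Delta^N$ and give each type the first lottery in the list that maximizes its utility. These ITRs are strategy-proof, and $\M_N\subset\M_{N+1}$.

\begin{proposition}\label{prop:menu}
Let $K\ge3$ and $0\le s\le K-2$, and define $k$ by \eqref{eq:k}. For every $\varepsilon>0$, there is an $N$, depending only on $K,s,B$, and $\varepsilon$, such that
\[
\sup_{\delta\in\M_N}W_P(\delta)\ge\frac{W_P^*}{k}-\varepsilon\qquad\text{for all }P\in\PP_s.
\]
\end{proposition}

The important point is that $N$ does not depend on the population. For $s=0$, utilities may have atoms or be concentrated at arbitrarily many different scales.

\section{Limits of Data-Dependent Decisions}\label{sec:data}

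An STR $\widehat\delta$ is a measurable, possibly randomized, map from data to strategy-proof ITRs. Its maximum regret over a class $\PP$ is
\[
\sup_{P\in\PP}\E_P\bigl[W_P^*-W_P(\widehat\delta)\bigr].
\]
We prove the lower bounds for an iid sample in which \emph{all} potential outcomes of each participant are observed. The upper bounds use feasible experiments in which only the realized outcome is observed.

\subsection{Experiments That Reveal Rankings}

Let $R_n^{\mathrm{rank}}$ be the infimum of the maximum regret over $\PP_0$ among STRs based on $\{(T_i,Y_i)\}_{i=1}^n$. These data can simulate any experiment in which behavior depends only on rankings. The STR may output any strategy-proof ITR, including one that responds to preference intensities.

The following \emph{veto trial} extends the DRPT. Each participant is independently placed in a uniformly random group $Z_i\in\{0,\dots,K\}$ and treated according to $\delta^{Z_i}$. With $Y_i^{\mathrm{obs}}$ the realized outcome, the STR selects a rule $\delta^z$ that maximizes
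\[
\widehat W_z=\frac{K+1}{n}\sum_{i=1}^nY_i^{\mathrm{obs}}1\{Z_i=z\}.
\]

\begin{proposition}\label{prop:rank}
For every $K\ge2$ and $n\ge1$,
\[
1-\frac1{K-1}\le R_n^{\mathrm{rank}}\le1-\frac1{K-1}+\frac{2(K+1)}{\sqrt n}.
\]
The veto trial attains the upper bound. The lower bound holds on a family of populations that all have the same distribution of $(T,Y)$.
\end{proposition}

For $K\ge3$, the obstacle is therefore one of identification. The shares of the ranking types and their conditional treatment effects, which suffice for $K=2$, can leave at least half of the outcome range out of reach.

\subsection{Arbitrary Experiments}

Let $R_n(\PP)$ be the infimum of the maximum regret over $\PP$ among STRs based on the complete data $\{(U_i,Y_i)\}_{i=1}^n$. These data can simulate any experiment on $n$ randomly sampled participants, adaptive or not. They identify $P$, but a different obstacle appears at four treatments.

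\begin{example}\label{ex}
Let $K=4$, and let utilities be proportional to $(1,\theta,-\theta,-1)$, with $\theta$ uniform on $[1/4,1/2]$. Everyone has the same ranking, and no one is close to indifference between two treatments. Everyone is, however, indifferent between the lotteries
\[
z=(\tfrac12,0,0,\tfrac12)\quad\text{and}\quad z'=(0,\tfrac12,\tfrac12,0).
\]
Divide the range of $\theta$ into $J$ equal cells. In each cell, let a fair coin decide whether $Y=(1,0,0,1)$ or $Y=(0,1,1,0)$. A policymaker who knows the coins gives type $u$ the appropriate one of $(1-\eta)z+\eta p(u)$ and $(1-\eta)z'+\eta p(u)$, for small $\eta>0$. Each of these types strictly prefers its own lottery, and welfare is at least $1-\eta$. A sample reveals at most $n$ coins, so the expected welfare of any STR is at most $1/2+n/J$.
\end{example}

To match this lower bound, consider the SSP-RCT that announces \eqref{eq:p}, asks for the type, and draws the treatment $D_i$ from $p$ evaluated at the report. Truthful reporting is strictly optimal, so the experiment records $(U_i,D_i,Y_i(D_i))$. Let $N_n=\lceil n^{1/4}\rceil$, and let $\widetilde\delta$ come within $1/n$ of maximizing the empirical welfare
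\[
\frac1n\sum_{i=1}^n\frac{Y_i(D_i)\,\delta_{D_i}(U_i)}{p_{D_i}(U_i)}
\]
over $\delta\in\M_{N_n}$. Our STR is $\widehat\delta_{\mathrm{SSP}}=(1-1/n)\widetilde\delta+p/n$. Its output is strictly strategy-proof, and it requires no knowledge of $s$ or $B$.

\begin{proposition}\label{prop:main}
Let $K\ge3$, $0\le s\le K-2$, and $B\ge B_K$, and define $k$ by \eqref{eq:k}.
\begin{enumerate}
\item For every $n$, $R_n(\PP_s)\ge1-1/k$.
\item There is a sequence $\varepsilon_n\to0$, depending only on $K,s$, and $B$, such that
\[
\E_P\bigl[W_P(\widehat\delta_{\mathrm{SSP}})\bigr]\ge W_P^*/k-\varepsilon_n\qquad\text{for all }P\in\PP_s.
\]
\end{enumerate}
Consequently, $R_n(\PP_s)\to1-1/k$. In particular, over all populations,
\[
\lim_{n\to\infty}R_n(\PP_0)=\frac{K-3}{K-2}.
\]
\end{proposition}

\begin{remark}[Finite Questionnaires]
The fraction in Proposition~\ref{prop:menu} is also exact. For each fixed $N$,
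\[
\sup_{P\in\PP_s}\Bigl\{W_P^*-\sup_{\delta\in\M_N}W_P(\delta)\Bigr\}\ge1-\frac1k.
\]
Otherwise, by Lemma~\ref{lem:uc}, empirical welfare maximization over $\M_N$ would contradict part (i) for large $n$. Taking $N=K!$ covers all rules that assign a lottery to each stated ranking, including manipulable ones, when ties are broken in a fixed order.
\end{remark}

\begin{remark}[Scope]
These are worst-case results. The unfavorable populations in Proposition~\ref{prop:main} depend on $n$, so consistency at each fixed population is not ruled out. The general constructions for Propositions~\ref{prop:rank} and~\ref{prop:main} use strict preferences in which some utilities are nearly tied. Example~\ref{ex} shows that such near ties are unnecessary for the value $1/2$ at $K=4$.
\end{remark}

\section{Conclusion}\label{sec:conc}

This study located the boundary of uniformly consistent treatment choice from stated preferences. Over unrestricted populations of expected-utility maximizers, data on rankings raise the guaranteed fraction of optimal welfare from $1/K$ to $1/(K-1)$, and the richest possible data raise it to $1/(K-2)$. Extensions of the two experiments studied by Kido (2023) attain these fractions in the limit. With four or more treatments, vanishing maximum regret requires a restriction on the population or a weaker benchmark.

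We have not determined how fast $R_n(\PP_s)$ approaches its limit. The menus in our proof grow rapidly as the error shrinks. For $K\ge4$, we do not know whether a fixed menu size secures the fraction $1/(K-2)$ with no error at all.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:veto}]
Fix a strategy-proof $\delta$. Let $q_a=1-\sup_u\delta_a(u)$, $\bar q=\sum_aq_a$, and $W^\circ=\max_a\E[Y(a)]$. Then $\delta(u)\le\one-q$ for all $u$. If $\bar q\ge1$, this gives $W_P(\delta)\le(K-\bar q)W^\circ\le(K-1)W^\circ$.

Suppose $\bar q<1$. Let $a$ and $b$ be the best and worst treatments for $u$, and let $\tilde u$ be the positive affine transformation of $u$ with $\tilde u_a=1$ and $\tilde u_b=0$. For every $v$,
\[
1-\delta_b(u)\ge\tilde u\cdot\delta(u)\ge\tilde u\cdot\delta(v)\ge\delta_a(v).
\]
Hence $\delta_b(u)\le q_a\le\bar q-q_b$. Together with $\delta(u)\le\one-q$, this yields
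\[
\delta(u)\le(1-\bar q)(\one-e_b)+(\bar q\one-q).
\]
The last vector is nonnegative, does not depend on $u$, and has coordinate sum $(K-1)\bar q$. Therefore $W_P(\delta)\le(K-1)\{(1-\bar q)W_P(\delta^0)+\bar qW^\circ\}$.
\end{proof}

The proof of Proposition~\ref{prop:menu} uses five lemmas. Lemma~\ref{lem:comp} is the central one, and Lemma~\ref{lem:flat} is needed only for $s>1$. In the lemmas, $K\ge3$, $1\le k\le K-2$, and $0<\epsilon\le1/K$.

For a nonempty compact set $F\subset\Delta$, define
\[
\rho_j(F)=\min_{\dim H=j}\max_{x\in F}\operatorname{dist}(x,H),\qquad
m_a(F)=\max_{x\in F}x_a,\qquad S(F)=\sum_am_a(F),
\]
where $H$ ranges over linear subspaces of $\R^K$. These quantities are monotone under inclusion and continuous in the Hausdorff metric. Moreover, $\rho_j\le1$ and $1\le S\le K$. We abbreviate $\rho=\rho_{K-2}$.

We also use the following fact. Suppose that a matrix has at most $K$ columns, each of norm at most $2$ and at distance at least $\gamma\in(0,1]$ from the span of the preceding columns. Its singular values have product at least $\gamma^K$, and each is at most $2K$. Hence the least one is at least
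\begin{equation}\label{eq:beta}
\beta(\gamma)=(\gamma/(2K))^K.
\end{equation}

\begin{lemma}[Centers]\label{lem:center}
Every nonempty compact convex $F\subset\Delta$ contains a point $c$ such that
\begin{enumerate}
\item $kc\ge m(F)-(\epsilon+K\rho_k(F))\one$;
\item $\max_Fg\le(K/\epsilon)g(c)$ for every linear function $g$ that is nonnegative on $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j\in\{k,K\}$, and let $\Pi$ be the orthogonal projection onto a subspace attaining $\rho_j(F)$. Choose points of $F$ whose projections form a basis of $\operatorname{span}\Pi F$ with maximal absolute determinant. If there are fewer than $j$, add arbitrary points of $F$, obtaining $x^1,\dots,x^j$. By Cramer's rule, every $x\in F$ satisfies $\Pi x=\sum_i\lambda_i\Pi x^i$ with $|\lambda_i|\le1$. Thus
\[
\Bigl|x-\sum_i\lambda_ix^i\Bigr|\le(j+1)\rho_j(F).
\]
Let $\bar x^{(j)}$ be the average of $x^1,\dots,x^j$. For $j=k$, nonnegativity of the coordinates gives $k\bar x^{(k)}\ge m(F)-K\rho_k(F)\one$. For $j=K$, the error is zero, so $\max_Fg\le Kg(\bar x^{(K)})$. The point $c=(1-\epsilon)\bar x^{(k)}+\epsilon\bar x^{(K)}$ has both properties.
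\end{proof}

\begin{lemma}[Representatives]\label{lem:pack}
For every $\gamma\in(0,1/K]$, there is an $N=N(K,\gamma)$ with the following property. Let $C\subset\Delta$, and let $V$ be a finite set. For each $u\in V$, suppose we are given a linear function $g_u$ that is nonnegative on $C$, a number $w_u$, a compact set $F_u\subset C$, and a point $c_u\in F_u$, such that $g_u\le w_u$ on $F_u$ and $\rho(F_u)\ge\gamma$. Then some $V'\subset V$ with at most $N$ elements satisfies
\[
\min_{v\in V'}g_u(c_v)\le3Kw_u\qquad\text{for all }u\in V.
\]
\end{lemma}

\begin{proof}
Build a $K\times(K-1)$ matrix $X_u$ with columns in $F_u$. The first column is $c_u$, whose norm is at least $K^{-1/2}\ge\gamma$. Each later column is chosen at distance at least $\gamma$ from the span of its predecessors, which is possible because $\rho_{K-2}(F_u)\ge\gamma$. By \eqref{eq:beta}, the least singular value of $X_u$ is at least $\beta=\beta(\gamma)\le 1$.

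Divide $V$ into classes within which the matrices differ by at most $\beta/(3K)$ in operator norm. The number of classes can be bounded in terms of $K$ and $\gamma$. Fix a class, a matrix $X$ from it, and a unit vector $\nu$ orthogonal to the columns of $X$. The square matrix $[X,-\nu]$ has least singular value at least $\beta$. Hence, for $u$ in the class, that of $[X_u,-\nu]$ is at least $2\beta/3$, and there are unique $\lambda_u\in\R^{K-1}$ and $t_u\in\R$ with
\[
X_u\lambda_u=X\one+t_u\nu.
\]
Since $[X_u,-\nu](\lambda_u-\one,t_u)=(X-X_u)\one$ has norm at most $\beta/3$, all coordinates of $\lambda_u$ lie in $[1/2,3/2]$.

From each class, put in $V'$ an element with the smallest $t_u$ and an element with the largest. Given $u$, one of the two elements $v$ chosen from its class satisfies $(t_v-t_u)g_u(\nu)\le0$. Because $g_u$ is nonnegative on the columns of $X_v$,
\[
\tfrac12g_u(c_v)\le g_u(X_v\lambda_v)\le g_u(X_u\lambda_u)\le\tfrac32(K-1)w_u.\qedhere
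\]
\end{proof}

For a strategy-proof ITR $\delta$, a type $u$, and $\omega>0$, define the compact convex set
\[
G_\delta(u,\omega)=\{x\in\Delta:\ u\cdot x\ge u\cdot\delta(u)-\omega,\ \ v\cdot x\le v\cdot\delta(v)\text{ for all }v\in\U\}.
\]
It contains $\delta(u)$.

\begin{lemma}[Compression]\label{lem:comp}
For every $\omega\in(0,1)$, there is an $N=N(K,\epsilon,\omega)$ with the following property. Let $\delta=(1-\epsilon)\delta'+\epsilon p$, where $\delta'$ is strategy-proof, and let $V\subset\U$ be finite and nonempty. Then there are $\pi^1,\dots,\pi^\tau\in\M_N$, with $\tau=\lceil K/\epsilon\rceil$, such that
\begin{equation}\label{eq:comp}
\frac k\tau\sum_{t=1}^\tau\pi^t(u)\ge\delta(u)-(3\epsilon+K\theta(u))\one\qquad\text{for all }u\in V.
\end{equation}
Here $\theta(u)=\epsilon$ if $k=K-2$, and $\theta(u)=\rho_k(G_\delta(u,\omega))$ otherwise.
\end{lemma}

\begin{proof}
\emph{Step 1: Almost optimal lotteries.} Fix any $u_0\in\U$, and let
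\[
Q=\{(1-\epsilon)\delta'(u_0)+\epsilon p(y-\one/K):y\in\Delta\},\qquad C=\operatorname{conv}(\delta(V)\cup Q).
\]
The set $Q\subset\Delta$ is a translate of $(\epsilon/(2K))\Delta$, and $C$ is a polytope. For $u\in V$, define the linear function
\[
g_u(x)=(u\cdot\delta(u))(\one\cdot x)-u\cdot x.
\]
It is positive at $\delta(v)$ for $v\neq u$, by strict strategy-proofness. It is positive on $Q$, because $\delta'$ is strategy-proof and $|y-\one/K|<1$. Thus $0\le g_u\le2$ on $C$, and its only zero in $C$ is $\delta(u)$. The same comparisons show that $v\cdot x\le v\cdot\delta(v)$ for all $x\in C$ and $v\in\U$.

Let $F(u,w)=\{x\in C:g_u(x)\le w\}$. Then $F(u,\omega)\subset G_\delta(u,\omega)$, and convexity gives
\begin{equation}\label{eq:hom}
(1-\lambda)\delta(u)+\lambda F(u,w)\subset F(u,\lambda w)\qquad\text{for }0\le\lambda\le1.
\end{equation}
Hence $F(u,w)$ is continuous in $w>0$. It shrinks to $\{\delta(u)\}$ as $w\to0$, so $\rho(F(u,w))\to0$. By \eqref{eq:hom}, for $L\ge1$, each point of $F(u,Lw)$ equals $Ly-(L-1)\delta(u)$ for some $y\in F(u,w)$. Therefore
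\begin{equation}\label{eq:double}
\rho(F(u,Lw))\le2L\rho(F(u,w)).
\end{equation}
Since $F(u,2)=C\supset Q$, \eqref{eq:hom} also shows that $F(u,w)$ contains a translate of $(\epsilon w/(4K))\Delta$ when $w\le2$. Every subspace of dimension $K-2$ has a unit normal $\nu\perp\one$, and such a vector satisfies $\max_a\nu_a-\min_a\nu_a\ge1/K$. It follows that
\begin{equation}\label{eq:fat}
\rho(F(u,w))\ge\frac{\epsilon w}{8K^2}\qquad\text{for }0<w\le2.
\end{equation}

\emph{Step 2: A scale for each type.} Set
\[
L=\frac{3K^2}{\epsilon},\qquad\Lambda=\frac{\log(2L)}{\epsilon},\qquad\Gamma=2Le^{\Lambda K},\qquad
\phi_t=\frac{\epsilon\omega}{8K^2}\Gamma^{-t}\quad(0\le t\le\tau),
\]
and define $\Phi(F)=\rho(F)e^{\Lambda S(F)}$. The function $w\mapsto\Phi(F(u,w))$ is positive, continuous, and nondecreasing, and it tends to zero as $w\to0$. By \eqref{eq:fat}, it is at least $\phi_0$ at $w=\omega$. We can therefore choose $w_t(u)\in(0,\omega]$ such that
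\[
F_u^t=F(u,w_t(u))\quad\text{satisfies}\quad\Phi(F_u^t)=\phi_t.
\]
For $t\ge1$, \eqref{eq:double} and $1\le S\le K$ give $\Phi(F(u,Lw_t(u)))<\Gamma\phi_t=\phi_{t-1}$. Hence
\begin{equation}\label{eq:nest}
F_u^t\subset F(u,Lw_t(u))\subset F_u^{t-1}.
\end{equation}
All of these sets satisfy $\rho(F_u^t)\ge\gamma$, where $\gamma=\phi_\tau e^{-\Lambda K}$ depends only on $K,\epsilon$, and $\omega$. Moreover, $\rho_k(F_u^0)\le\theta(u)$. Indeed, if $k=K-2$, then $\rho(F_u^0)\le\phi_0\le\epsilon$, and otherwise we use $F_u^0\subset G_\delta(u,\omega)$.

\emph{Step 3: The menus.} Fix $t\in\{1,\dots,\tau\}$. Let $c_u$ be the center of $F_u^t$ from Lemma~\ref{lem:center}. Apply Lemma~\ref{lem:pack} with $F_u=F_u^t$ and $w_u=w_t(u)$, and let $\pi^t\in\M_{N(K,\gamma)}$ offer the lotteries $\{c_v:v\in V'\}$.

Take $u\in V$, and write its choice as $\pi^t(u)=c_v$. The choice minimizes $g_u$ on the menu, so $g_u(c_v)\le3Kw_t(u)$. Lemma~\ref{lem:center}(ii), applied to $F_v^t$ and $g_u$, and \eqref{eq:nest} now imply
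\begin{equation}\label{eq:incl}
F_v^t\subset F(u,Lw_t(u))\subset F_u^{t-1}\subset F_u^0.
\end{equation}
In particular, $\rho(F_v^t)\le2L\rho(F_u^t)$ by \eqref{eq:double}. Since $\Phi(F_v^t)=\Phi(F_u^t)$,
\[
S(F_u^t)-S(F_v^t)=\frac1\Lambda\log\frac{\rho(F_v^t)}{\rho(F_u^t)}\le\epsilon.
\]
By \eqref{eq:incl}, the vector $m(F_u^{t-1})-m(F_v^t)$ is nonnegative. Each of its coordinates is therefore at most their sum, which is at most $S(F_u^{t-1})-S(F_u^t)+\epsilon$. Also, $m(F_u^{t-1})\ge\delta(u)$ and $\rho_k(F_v^t)\le\theta(u)$. Lemma~\ref{lem:center}(i) thus yields
\[
k\pi^t(u)\ge\delta(u)-\bigl\{S(F_u^{t-1})-S(F_u^t)+2\epsilon+K\theta(u)\bigr\}\one.
\]
Average over $t$. The differences telescope and contribute at most $K/\tau\le\epsilon$, which proves \eqref{eq:comp}.
\end{proof}

\begin{lemma}[Exceptional Types]\label{lem:flat}
There is a constant $A=A(K,\epsilon)$ such that, for every strategy-proof $\delta$ and $\omega\in(0,1)$, the set $\mathcal E=\{u\in\U:\rho_k(G_\delta(u,\omega))>\epsilon\}$ is covered by at most $A\omega^{-(K-2-k)}$ balls of radius $A\omega$.
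\end{lemma}

\begin{proof}
Let $\beta=\beta(\epsilon)$. We may assume $\omega\le\beta/(2K)$, since otherwise one ball suffices for large $A$. For $u\in\mathcal E$, set $x_0^u=\delta(u)$, and choose $x_1^u,\dots,x_k^u\in G_\delta(u,\omega)$ successively, each at distance at least $\epsilon$ from the span of the preceding points. Each difference $x_j^u-x_0^u$, $1\le j\le k$, is then at distance at least $\epsilon$ from the span of the preceding differences. Since $|u\cdot(x_j^u-x_0^u)|\le\omega$, \eqref{eq:beta} shows that the projection of $u$ onto the span of the differences has norm at most $K\omega/\beta\le1/2$. By \eqref{eq:beta} again, the matrix
\[
X_u=[x_1^u-x_0^u,\ \dots,\ x_k^u-x_0^u,\ u]
\]
has least singular value at least $\beta$. Its $k+1$ columns are orthogonal to $\one$.

Let $\eta=\beta/(4K)$. Divide $\mathcal E$ into classes within which $u$ and each $x_j^u$ vary by at most $\eta$. Their number can be bounded in terms of $K$ and $\epsilon$. Fix a class and a member $o$, and let $u,v$ belong to the class. The definition of $G_\delta$ gives $u\cdot(x_i^u-x_j^v)\ge-\omega$ and $v\cdot(x_j^v-x_i^u)\ge-\omega$ for all $i,j$. Adding these inequalities, replacing the points by those of $o$, and also exchanging $i$ and $j$, we obtain
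\[
|(u-v)\cdot(x_i^o-x_j^o)|\le2\omega+2\eta|u-v|.
\]
Furthermore, $(u-v)\cdot(u+v)=0$ implies $|(u-v)\cdot o|\le\eta|u-v|$. With $\Pi$ the orthogonal projection onto the column space of $X_o$, it follows that
\[
|\Pi(u-v)|\le\frac{|X_o^\top(u-v)|}{\beta}\le\frac{2K\omega}{\beta}+\frac{|u-v|}2.
\]
Consequently,
\[
|u-v|\le\frac{4K\omega}{\beta}+2|(I-\Pi)(u-v)|.
\]
The map $I-\Pi$ sends $\U$ into the unit ball of a space of dimension $K-2-k$. Partition that ball into $O(\omega^{-(K-2-k)})$ sets of diameter at most $\omega$, with a constant depending only on $K$. Within the class, the preimage of each set has diameter at most $(4K/\beta+2)\omega$.
\end{proof}

\begin{lemma}[Uniform Convergence]\label{lem:uc}
Let $(U_i,\Psi_i)$ be iid in $\U\times[0,b]^K$. For a constant $c_K$ depending only on $K$,
\[
\E\sup_{\delta\in\M_N}\Bigl|\frac1n\sum_{i=1}^n\Psi_i\cdot\delta(U_i)-\E[\Psi_1\cdot\delta(U_1)]\Bigr|\le c_KbN\sqrt{\frac{\log(n+1)}n}.
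\]
\end{lemma}

\begin{proof}
The class is semialgebraically parametrized, so suprema are measurable and empirical near-maximizers can be chosen measurably. By symmetrization, the left-hand side is at most $2\E\sup_\delta|n^{-1}\sum_i\xi_i\Psi_i\cdot\delta(U_i)|$, where the $\xi_i$ are independent random signs. Condition on the sample. The positions in the list chosen by the $n$ individuals are determined by the signs of $U_i\cdot(x^j-x^l)$. An arrangement of $n$ hyperplanes in $\R^K$ has at most $(2n+1)^K$ faces, so there are at most $(2n+1)^{KN^2}$ assignments of positions. For a fixed assignment, the absolute value of the sum is convex in the list. It is therefore bounded by its maximum over the $K^N$ vertices of $\Delta^N$. Finally, for any $M$ vectors $a\in[-b,b]^n$, we have $\E\max_a|n^{-1}\sum_i\xi_ia_i|\le b\sqrt{2\log(2M)/n}$ (Massart, 2000). Apply this with $M=K^N(2n+1)^{KN^2}$.
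\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:menu}]
Fix $\epsilon\in(0,1/K]$. If $k=K-2$, take $\omega=1/2$. Otherwise, $K-2-k=\lceil s\rceil-1<s$. Under any $P\in\PP_s$, the balls in Lemma~\ref{lem:flat} then have total probability at most $BA^{1+s}\omega^{s-(K-2-k)}$, and we take $\omega$ so small that this is at most $\epsilon$. Let $N$ be given by Lemma~\ref{lem:comp}. In either case, the function $\theta$ in that lemma is bounded above by a Borel function with expectation at most $2\epsilon$.

Take $P\in\PP_s$ and a strategy-proof $\delta'$, and let $\delta=(1-\epsilon)\delta'+\epsilon p\ge\delta'-\epsilon\one$. Draw an auxiliary iid sample $\{(U_i,Y_i)\}_{i=1}^\ell$ from $P$, and apply Lemma~\ref{lem:comp} to $V=\{U_1,\dots,U_\ell\}$. Take the inner product of \eqref{eq:comp} at $U_i$ with $Y_i$, and average over $i$. As $Y_i\ge0$ and $Y_i\cdot\one\le K$,
\[
k\,\E\sup_{\pi\in\M_N}\frac1\ell\sum_{i=1}^\ell Y_i\cdot\pi(U_i)\ge W_P(\delta')-K(4\epsilon+2K\epsilon)\ge W_P(\delta')-4K^2\epsilon.
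\]
Since $N$ does not depend on $\ell$, Lemma~\ref{lem:uc} shows that the left-hand side tends to $k\sup_{\M_N}W_P$ as $\ell\to\infty$. Take the supremum over $\delta'$, and choose $\epsilon$ with $4K^2\epsilon\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Each $\widehat W_z$ is unbiased for $W_P(\delta^z)$ and has variance at most $(K+1)/n$. Thus
\[
\E\max_z|\widehat W_z-W_P(\delta^z)|\le\Bigl(\sum_z\operatorname{Var}\widehat W_z\Bigr)^{1/2}\le\frac{K+1}{\sqrt n}.
\]
The expected welfare of the selected rule is within twice this amount of $\max_zW_P(\delta^z)$. Proposition~\ref{prop:veto} and $W_P^*\le1$ give the upper bound.

For the lower bound, fix $0<t<\eta$, and consider the cubes
\[
I=\prod_{a=1}^{K-1}[1+2a\eta,\,1+(2a+1)\eta],\qquad I'=\prod_{a=1}^{K-1}[1+2a\eta-t,\,1+(2a+1)\eta].
\]
For $v\in I'$, let $u(v)\in\U$ be the normalization of $(-v_1,\dots,-v_{K-1},0)$. All of these types have the ranking $K\succ1\succ\dots\succ K-1$. For $v\in I$, define $P_v$ by drawing $j$ uniformly from $\{1,\dots,K-1\}$ and setting $U=u(v-te_j)$ and $Y=e_j$, with the unit vectors taken in the appropriate dimensions. The distribution of $(T,Y)$ does not depend on $v$, $t$, or $\eta$.

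Given $v$, offer the lotteries
\[
z_a=\frac1{v_a}e_a+\Bigl(1-\frac1{v_a}\Bigr)e_K,\qquad a=1,\dots,K-1.
\]
Before normalization, type $u(v-te_j)$ obtains utility $-1+t/v_j$ from $z_j$ and $-1$ from the others. Hence $W_{P_v}^*\ge1/(1+2K\eta)$. On the other hand, $I-te_j\subset I'$, so every ITR $\delta$ satisfies
\[
\frac1{\operatorname{vol}I}\int_IW_{P_v}(\delta)\,dv
\le\frac1{(K-1)\operatorname{vol}I}\int_{I'}\sum_{j=1}^{K-1}\delta_j(u(v))\,dv
\le\frac{(1+t/\eta)^{K-1}}{K-1}.
\]
The distribution of the output of an STR based on rankings does not depend on $v$, so the same bound holds for its expected welfare. Its maximum regret is therefore at least
\[
\frac1{1+2K\eta}-\frac{(1+t/\eta)^{K-1}}{K-1}.
\]
Let $t\to0$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
(i) Fix $\eta\in(0,1/K)$, and let $z_a=(1-a\eta)e_a+a\eta e_K$ for $a=1,\dots,k$. Consider the subspace
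\[
H=\{u:\ \one\cdot u=0,\ u\cdot z_1=\dots=u\cdot z_k\}.
\]
Its elements satisfy $u_a-u_K=c/(1-a\eta)$ for $a\le k$, where $c$ and the differences $u_b-u_K$ for $k<b<K$ are free. Thus $H$ has dimension $K-k$ and contains a vector with distinct coordinates. Let $\mu$ be the uniform distribution on its unit sphere, which has dimension $K-1-k=\max\{1,\lceil s\rceil\}$. Then $\mu(\U)=1$, and $\mu$ satisfies Assumption~\ref{as:disp} because $B\ge B_K$.

Up to a null set, divide the sphere into disjoint relatively open cells $I_1,\dots,I_J$ of probability $1/J$ each. For $\sigma\in\{1,\dots,k\}^J$, let $P_\sigma\in\PP_s$ have $U\sim\mu$ and $Y=e_{\sigma_j}$ on $I_j$. Offer the compact menu
\[
\bigcup_{j=1}^J\bigl\{(1-\eta)z_{\sigma_j}+\eta p(v):v\in\overline{I_j}\bigr\}.
\]
A type $u\in I_j$ is indifferent among the $z_a$ and lies in the closure of no other cell. Its unique choice is therefore $(1-\eta)z_{\sigma_j}+\eta p(u)$. Hence $W_{P_\sigma}^*\ge(1-\eta)(1-K\eta)$.

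Now draw $\sigma$ uniformly, draw the sample from $P_\sigma$, and apply any STR to a new individual. With probability at least $1-n/J$, this individual's cell $j$ contains no sample point. Conditional on the data and on such a new type, $\sigma_j$ is still uniform, so the expected outcome is at most $1/k$. Averaging over $\sigma$ shows that
\[
R_n(\PP_s)\ge(1-\eta)(1-K\eta)-\frac1k-\frac nJ.
\]
Let $J\to\infty$ and $\eta\to0$.

(ii) The vector $\Psi_i=Y_i(D_i)e_{D_i}/p_{D_i}(U_i)$ lies in $[0,2K]^K$ and satisfies $\E[\Psi_i\mid U_i,Y_i]=Y_i$. Lemma~\ref{lem:uc} gives
\[
\E_P\bigl[W_P(\widehat\delta_{\mathrm{SSP}})\bigr]\ge\sup_{\delta\in\M_{N_n}}W_P(\delta)-4Kc_KN_n\sqrt{\frac{\log(n+1)}n}-\frac2n.
\]
The last two terms vanish. Since $N_n\to\infty$, Proposition~\ref{prop:menu} bounds the first term below by $W_P^*/k-o(1)$, uniformly over $\PP_s$. This proves (ii). The regret is then at most $(1-1/k)W_P^*+\varepsilon_n\le1-1/k+\varepsilon_n$. The SSP-RCT can be simulated from the complete data, so this bound and (i) give the limit.
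\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alberti, G., Ambrosio, L., and Cannarsa, P. (1992). On the singularities of convex functions. \emph{Manuscripta Mathematica}, 76, 421--435.

Awerbuch, B., and Kleinberg, R. (2008). Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 97--114.

B\'ar\'any, I., and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 274--291.

Carroll, G. (2018). On mechanisms eliciting ordinal preferences. \emph{Theoretical Economics}, 13, 1275--1318.

Dughmi, S., Han, L., and Nisan, N. (2014). Sampling and representation complexity of revenue maximization. arXiv:1402.4535.

Gneiting, T., and Raftery, A. E. (2007). Strictly proper scoring rules, prediction, and estimation. \emph{Journal of the American Statistical Association}, 102, 359--378.

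Hart, S., and Nisan, N. (2019). Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory}, 183, 991--1029.

Kaji, T. (2026). A LATE-targeting experimental design for multi-arm RCTs. arXiv:2610.25667.

Kido, D. (2023). Incorporating preferences into treatment assignment problems. arXiv:2311.08963.

Kitagawa, T., and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86, 591--616.

Lahr, P., and Niemeyer, A. (2024). Extreme points in multi-dimensional screening. Working paper.

Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica}, 72, 1221--1246.

Massart, P. (2000). Some applications of concentration inequalities to statistics. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 9, 245--303.

Stoye, J. (2009). Minimax regret treatment choice with finite samples. \emph{Journal of Econometrics}, 151, 70--81.

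Zaj\'i\v{c}ek, L. (1979). On the differentiation of convex functions in finite and infinite dimensional spaces. \emph{Czechoslovak Mathematical Journal}, 29, 340--348.

\endgroup
\end{document}
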